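# With Node Costs, the Single-Path VPN Problem Has Approximation Threshold 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric VPN problem, one fixes a path between every two terminals of an undirected graph and buys enough capacity to carry any hose demand along these paths. Goyal, Olver, and Shepherd [2013] proved that a shortest-path tree to a single hub, the *VPN tree*, is optimal when only edges have costs. We determine the approximability of the problem when node capacity must be bought as well, at linear cost.

For every single-path routing, the best VPN tree costs at most the routing's edge cost plus $3/2$ times its node cost. The coefficient $3/2$ is tight, and approximating the optimum within $3/2-\varepsilon$ is NP-hard for every fixed $\varepsilon>0$. So although the tree is no longer optimal, no polynomial-time algorithm has a better constant guarantee unless P = NP. We also show that only expensive nodes can cause a substantial loss. If no node costs more than an $\alpha(\varepsilon)$ fraction of the optimal cost per unit of marginal, the tree is within a factor $1+\varepsilon$ of the single-path optimum, whatever the graph and the number of terminals. The bound $3/2$ fails for multipath routing.

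Additional Key Words and Phrases: Network design, hose model, oblivious routing, node costs, $T$-joins

## 1. INTRODUCTION

Robust network design asks for a cheap network that can carry every traffic pattern in a given universe. The best-studied universe is the *hose model* [Fingerhut et al. 1997; Duffield et al. 1999], which bounds only the total traffic at each terminal. For symmetric hose traffic and single-path oblivious routing, Goyal et al. [2013] proved the VPN Conjecture: it is optimal to send everything toward one well-chosen hub.

That theorem charges for links alone. Traffic must also be switched, and a hub concentrates as much switching as possible in one place. It is therefore natural to ask whether the hub remains the right design once routers are paid for.

If a router is priced by the total capacity of its ports, its cost can be moved onto the incident edges and nothing changes. The problem is different when a router is priced by the traffic it must be able to handle. Different links at a node reach their peak loads under different demands. The node therefore pools capacity among its links, and the equivalence with edge costs is lost.

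### 1.1. The VPN Problem with Node Costs

We are given a connected undirected graph $G=(V,E)$ with a cost $c(x)\ge 0$ per unit of capacity on each *element* $x\in V\cup E$. We are also given a set $W\subseteq V$ of at least two terminals, with positive integer marginals $b_i$. A *hose matrix* assigns a demand $D_{ij}\ge0$ to each unordered pair of distinct terminals, subject to $\sum_{j\ne i}D_{ij}\le b_i$. Put $k=\sum_i b_i$. We always assume $b_i\le k/2$, since a larger marginal can be lowered to the sum of the others without changing the hose matrices.

A *single-path template* $\mathcal P$ specifies a simple path $P_{ij}=P_{ji}$ for each pair. We regard a path as containing its edges and all of its nodes. The capacity required at $x$ is

$$u(x)=\max_D\sum_{\{i,j\}:\,x\in P_{ij}}D_{ij},$$

where $D$ ranges over the hose matrices. For a set $X$ of elements, write $C_X(\mathcal P)=\sum_{x\in X}c(x)u(x)$. The goal is to minimize $C(\mathcal P)=C_E(\mathcal P)+C_V(\mathcal P)$. We call the minimum $\mathrm{OPT}$.

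The *VPN tree* with hub $r$ is a tree of cheapest paths from the terminals to $r$. Terminal $i$ reserves $b_i$ units on every element of its path, except that it reserves only $b_i/2$ at $r$. These reservations suffice for routing within the tree, because the total demand never exceeds $k/2$. Let $\mathrm{TREE}$ be the least cost of such a reservation over all hubs. It can be found by shortest-path computations, and $\mathrm{OPT}\le\mathrm{TREE}$.

The inequality can be strict. Take the complete graph on $k$ terminals, with unit marginals, unit node costs and free edges. Routing each pair directly costs $k$. A VPN tree costs

$$(k-1)+\frac k2=\Big(\frac32-\frac1k\Big)k. \tag{1}$$

### 1.2. Contributions of This Article

The factor 2 arguments of Fingerhut et al. [1997] and Gupta et al. [2001] carry over to node costs, and we know of no better earlier bound. Our first result shows that (1) is the worst case for every $k$.

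**THEOREM 1.1.** *In every instance, every single-path template $\mathcal P$ satisfies*
$$\mathrm{TREE}\le C_E(\mathcal P)+\Big(\frac32-\frac1k\Big)C_V(\mathcal P).$$

With free nodes this is the theorem of Goyal et al. [2013], and our proof uses their $T$-join theorem. The next result shows that, unless P = NP, no efficient algorithm can improve on the tree in the worst case, however the cost is divided between edges and nodes.

**THEOREM 1.2.** *Fix $\varepsilon\in(0,1/2)$ and a rational $\lambda\ge0$. For instances with unit marginals and node costs in $\{0,1\}$, it is NP-hard to distinguish between the following cases:*

1. *some single-path template has edge cost $\lambda k$ and node cost $k$;*
2. *every single-path template costs at least $(\lambda+3/2-\varepsilon)k$.*

Taking $\lambda=0$, the approximation threshold is exactly $3/2$.

In both (1) and the hard instances, a single node accounts for a constant share of what a terminal pays. One might expect a long path to collect a similar saving at each of its many nodes. Our third result shows that these savings cannot accumulate.

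**THEOREM 1.3.** *For every $\varepsilon\in(0,1)$ there is an $\alpha=2^{-O(\varepsilon^{-10})}>0$ with the following property. Let $\mathcal P$ be a single-path template in any instance, and let $X$ be the set of nodes with $c(v)>\alpha\,C(\mathcal P)/k$. Then*
$$\mathrm{TREE}\le(1+\varepsilon)\,C(\mathcal P)+\tfrac12\,C_X(\mathcal P).$$
*In particular, if every node costs at most $\alpha\,\mathrm{OPT}/k$, then $\mathrm{TREE}\le(1+\varepsilon)\,\mathrm{OPT}$.*

Thus the VPN Conjecture is asymptotically true for node costs. For example, with unit node costs, $\mathrm{TREE}/\mathrm{OPT}\to1$ as the average distance to the best hub grows. The convergence is uniform over all graphs and marginals, although the rate we prove is slow. For destination-based templates we prove a sharp additive bound (Proposition 3.4). For general templates that bound remains a conjecture.

Theorems 1.1, 1.3 and 1.2 are proved in Sections 2, 3 and 4, respectively. Section 5 gives an instance in which the tree costs more than $3/2$ times the multipath optimum.

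### 1.3. Further Related Work

*Extensions of the VPN Theorem.* Fiorini et al. [2010] show that trees remain optimal under concave edge costs. Olver [2016] studies hierarchical hubbing for tree demands. Goyal et al. [2011] compare oblivious and dynamic routing. All of these works place the costs on edges.

*Node Costs and Capacities.* Passing from edges to nodes is often expensive. The approximability of Steiner tree goes from constant to logarithmic [Klein and Ravi 1995]. The competitive ratio of oblivious routing goes from logarithmic to polynomial [Hajiaghayi et al. 2007]. For node-capacitated design with fixed demands, see Krishnaswamy et al. [2014].

*Sources of the Techniques.* Sharing capacity among the terminals by LP duality is due to Altın et al. [2007] and Hurkens et al. [2007]. Averaging over a root terminal comes from Gupta et al. [2001] and Grandoni et al. [2008]. Section 3.1 is a discrete argument in the spirit of Gołąb's theorem on the semicontinuity of length (see Falconer [1985]). Section 3.2 uses the sampling comparison of candidate medians from Indyk [1999].

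## 2. PROOF OF THE 3/2 BOUND

### 2.1. Definitions and Notation

In Sections 2 and 3 we assume that there are $k$ terminals, each a leaf of cost zero with marginal 1. To arrange this, attach a new node $i'$ to each terminal $i$, and attach $b_i$ new leaves to $i'$. All new elements are free. Leaves of the same terminal communicate through $i'$, and the other pairs extend their old paths. The capacities of the old elements are unchanged. So is $\mathrm{TREE}$: since $b_i\le k/2$, a hub at $i'$ or at one of its leaves is no cheaper than a hub at $i$.

Give each edge $vw$ the *length* $c(vw)+\frac12c(v)+\frac12c(w)$, and let $d$ be the resulting shortest-path distance. Since terminals are free,

$$\mathrm{TREE}=\min_{r\in V}\sum_{i\in W}d(i,r).$$

Fix a template $\mathcal P$, and let $P_{ii}$ be the one-node path. The capacity $u(x)$ is the fractional matching number of the graph of pairs whose paths contain $x$. By LP duality, it is the minimum of $\sum_i y_i(x)$ over all $y(x)\ge0$ satisfying

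$$y_i(x)+y_j(x)\ge1\qquad\text{whenever }i\ne j\text{ and }x\in P_{ij}. \tag{2}$$

This is a fractional vertex cover problem, so it has an optimal solution with values in $\{0,\frac12,1\}$ [Nemhauser and Trotter 1974]. We fix such a solution for every $x$, and call $y_i(x)$ the *share* of terminal $i$.

### 2.2. Pyramidal Bounds

For a terminal $t$, let $l_t(x)$ be the number of terminals $j\ne t$ with $x\in P_{tj}$. The case $\gamma=1$ of the following lemma is due to Grandoni et al. [2008].

**LEMMA 2.1.** *For every element $x$ and every $\gamma\ge1$,*
$$\frac1k\sum_{t\in W}\min\{l_t(x),\ \gamma k-l_t(x)\}\le\gamma\,u(x).$$

PROOF. We suppress $x$. A minimum is at most any convex combination, so
$$\min\{l_t,\gamma k-l_t\}\le(1-y_t)l_t+y_t(\gamma k-l_t)=\gamma k\,y_t+(1-2y_t)l_t.$$
Sum over $t$. The first terms add up to $\gamma k\,u$. By (2), the second terms add up to
$$2\sum_{\{t,j\}:\,x\in P_{tj}}(1-y_t-y_j)\le0. \qquad\square$$

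### 2.3. Moving the Hub

A *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. We use the following result.

**THEOREM 2.2** [Goyal et al. 2013, Theorem 2.12]. *Let $T\subseteq V$ have odd size, and let $J_i$ be a $(T\triangle\{i\})$-join for each $i\in W$. Form the multigraph that is the disjoint union of the $J_i$. For some node $r$, this multigraph contains edge-disjoint paths to $r$, one from each terminal.*

This controls the loads on edges. An extremal choice of the hub also controls the loads on nodes.

**LEMMA 2.3.** *For every terminal $t$,*
$$\mathrm{TREE}\le\sum_{e\in E}c(e)\min\{l_t(e),k-l_t(e)\}+\sum_{v\in V}c(v)\min\{l_t(v),k/2\}.$$

PROOF. Let $H$ be the set of edges with $l_t(e)>k/2$. Let $T$ be the symmetric difference of $\{t\}$ and the set of odd-degree nodes of $H$. Then $|T|$ is odd, and $J_i=E(P_{ti})\triangle H$ is a $(T\triangle\{i\})$-join for every $i\in W$. In the disjoint union $F$ of these joins, edge $e$ has multiplicity $\min\{l_t(e),k-l_t(e)\}$.

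Among all nodes $r$ and path systems in $F$ as in Theorem 2.2, choose one with the fewest edges in total.

We claim that no node $v\ne r$ lies on more than $k/2$ of the paths. Suppose that $v$ lies on $s>k/2$ of them, and stop these at $v$. This frees $s$ edge-disjoint, nonempty paths between $v$ and $r$. Extend each of the other $k-s$ paths from $r$ to $v$ along a different freed path, and remove any cycles. Since $k-s<s$, we obtain a system with hub $v$ and fewer edges, a contradiction.

Now consider a nonterminal $v$ with $l_t(v)<k/2$. No edge at $v$ belongs to $H$, so $v$ has degree $2l_t(v)<k$ in $F$. Hence $v\ne r$, and at most $l_t(v)$ paths pass through $v$.

It follows that every nonterminal $v\neq r$ lies on at most $\min\{l_t(v),k/2\}$ paths. It also follows that $l_t(r)\ge k/2$ if $r$ is a nonterminal. The hub contributes $c(r)k/2$ to the total length of the paths, and terminals contribute nothing. So the total length is at most the stated bound. $\square$

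PROOF OF THEOREM 1.1. Put $\gamma=3/2-1/k$. Since $l_t(v)\le k-1$, we have $k/2\le\gamma k-l_t(v)$. Average Lemma 2.3 over $t$. Then apply Lemma 2.1 with parameter 1 to the edges and with parameter $\gamma$ to the nodes. $\square$

## 3. CHEAP NODES BEHAVE LIKE EDGES

One cannot prove Theorem 1.3 by replacing $k/2$ with $k-l_t(v)$ in Lemma 2.3. If every path to $t$ winds through all the nodes of a large region, that expression charges almost nothing for the region. Yet its nodes may be far apart.

Instead we change the template. For a bounded number of paths, there is a scale at which nearly every node is either close to a given path or well separated from it. At that scale, paths that run together can be moved onto common edges without increasing the payments for that region. Sampling then removes the bound on the number of paths.

Fix $\delta>0$ and put $X=\{v:c(v)>\delta\}$. We may assume that all edges are free. Indeed, replace each edge $e$ by a path of free edges whose inner nodes have costs at most $\delta$, summing to $c(e)$. This preserves $X$, $C(\mathcal P)$ and $C_X(\mathcal P)$. It also preserves $\mathrm{TREE}$, because $\sum_i d(i,\cdot)$ is a concave function of position along a subdivided edge.

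Define the *payments*
$$p_i=\sum_{v\in V}c(v)y_i(v),\qquad p_i^+=p_i+\frac12\sum_{v\in X}c(v)y_i(v).$$
Then $\sum_ip_i=C(\mathcal P)$ and $\sum_ip_i^+=C(\mathcal P)+\frac12C_X(\mathcal P)$. By (2), the path $P_{ij}$ has cost at most $p_i+p_j$.

### 3.1. A Bounded Number of Terminals

**LEMMA 3.1.** *Let $i_1,\dots,i_m$ be terminals, with $m\ge2$ and repetitions allowed. Let $\bar p$ and $\bar p^+$ be the averages of $p_{i_a}$ and $p^+_{i_a}$. For every integer $N\ge1$, there is a node $r$ on one of the paths $P_{i_ai_b}$ such that*
$$\frac1m\sum_{a=1}^m d(i_a,r)\le\bar p^++\frac{30m^4}{N}\,\bar p+2m^2\,9^N\delta.$$

PROOF. Let $\mathcal Q$ be the indexed family of the $M=\binom m2$ paths $P_{i_ai_b}$, $a<b$. Their total cost $\Lambda$ is at most $m^2\bar p$. A *visit* is a pair $(Q,v)$ with $Q\in\mathcal Q$ and $v$ a node of $Q$. Its cost is $c(v)$.

*Choosing a scale.* At scale $\rho$, call a node $v$ *large* if $c(v)>2\rho$, and *small* otherwise. Call it *clear* if no $Q\in\mathcal Q$ satisfies $\rho<d(v,Q)\le9\rho$. Let $A$ be the total cost of the visits to nodes that are not clear. Let $L$ be the number of visits to large nodes.

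Consider the $N$ scales $\delta,9\delta,\dots,9^{N-1}\delta$. A node fails to be clear at no more than $M$ of them, so the values of $A$ sum to at most $M\Lambda$. The scales at which $v$ is large sum to at most $c(v)$, so the values of $\rho L$ sum to at most $\Lambda$. We can therefore fix a scale with

$$2A+4\rho L\le 6M\Lambda/N. \tag{3}$$

Every large node belongs to $X$, and is at distance more than $\rho$ from every other node.

*Cutting the paths.* On each path, divide every maximal stretch of small nodes into consecutive *blocks*, closing a block as soon as its cost reaches $\rho$. Every block costs less than $3\rho$, and only the last block of a stretch can cost less than $\rho$.

A block is *good* if it contains a clear node, and we choose one such node as its *anchor*. The other blocks are *bad*. A *run* is a maximal sequence of consecutive good blocks within a stretch. Each path is now partitioned into *pieces* of three kinds: runs, bad blocks, and single large nodes.

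There are at most $L+M$ stretches, so the number $B$ of bad blocks is at most $A/\rho+L+M$. Every run is followed by a bad block, a large node, or the end of its path. Thus there are at most $B+L+M$ runs. By (3), the total number $n$ of pieces satisfies

$$\rho n\le\rho(2B+2L+M)\le 6M\Lambda/N+3M\rho. \tag{4}$$

*Clusters.* Link two anchors if their distance is at most $8\rho$. Call the connected components of this relation *clusters*. Consecutive anchors of a run are within distance $6\rho$, so all the anchors of a run belong to one cluster.

The *territory* of a cluster $K$ is the set of small nodes within distance $4\rho$ of an anchor of $K$. Different clusters have disjoint territories. A path $Q\in\mathcal Q$ *uses* $K$ if it comes within distance $\rho$ of an anchor of $K$. In that case, let $Q[K]$ be the union of those pieces of $Q$ that do so.

**CLAIM 3.2.** *If $Q$ uses $K$, then $Q[K]$ comes within distance $\rho$ of every anchor of $K$, and lies in the territory of $K$.*

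PROOF. If $Q$ is within $\rho$ of an anchor, it is within $9\rho$ of every linked anchor. That anchor is clear, so $Q$ is in fact within $\rho$ of it. The first assertion follows because $K$ is connected.

A piece of $Q[K]$ is not a large node. If it is a bad block, all its nodes are within $\rho+3\rho$ of an anchor of $K$. If it is a run, one of its anchors is within $4\rho$ of an anchor of $K$. Then all its anchors belong to $K$, and each of its nodes is within $3\rho$ of one of them. $\square$

For each cluster $K$, choose a user $Q$ for which $Q[K]$ has minimum cost. Call this $Q[K]$ the *core* of $K$, and let $w_K$ be its cost.

*An auxiliary instance.* We build a multigraph $\Gamma$ on the nodes of the paths in $\mathcal Q$. Large nodes keep their costs, and small nodes become free. An edge copied from $G$ costs half the sum of the original costs of its small ends. A new edge between small nodes $v,w$ costs $d(v,w)$. With these conventions, distances in $\Gamma$ are at least the corresponding distances in $G$.

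The *core edges* of $K$ are copies of the path edges inside the pieces of its core. They cost at most $w_K$ in total. We also include three kinds of *spare edges*.

(a) Join the pieces of each core by a spanning tree of new edges, each costing at most $10\rho$. This is possible by Claim 3.2: every anchor has a piece of the core within $\rho$, every piece is within $\rho$ of an anchor, and linked anchors are within $8\rho$.

(b) Join both ends of each run to the core of its cluster. Each end is within $3\rho$ of an anchor, so each of these edges costs at most $4\rho$.

(c) Copy all path edges inside bad blocks, at a cost of at most $3\rho$ per block. Also copy all path edges between consecutive pieces, at a cost of at most $2\rho$ each.

A piece belongs to at most one core. Hence the spare edges cost at most $20\rho n$ in total.

We next assign shares in $\Gamma$ to each index $a\in\{1,\dots,m\}$. On a large node $v$, its share is $y_{i_a}(v)$. On a spare edge, its share is $1/2$. On every core edge of $K$, its share is

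$$\frac1{w_K}\sum_{v\text{ in the territory of }K}c(v)\,y_{i_a}(v). \tag{5}$$

If $w_K=0$, the core edges are free, and we use the share $1/2$. We do the same on small nodes.

**CLAIM 3.3.** *For any $a\ne b$, the nodes $i_a$ and $i_b$ are joined in $\Gamma$ by a path on which every element has total share at least 1 from $a$ and $b$.*

PROOF. This is immediate if $i_a=i_b$. Otherwise follow $Q=P_{i_ai_b}$, and replace each run by a walk through the core of its cluster $K$, using edges of kinds (a) and (b).

The condition holds on spare edges and small nodes by definition, and on large nodes by (2). For the core edges, note that $Q$ uses $K$. By (2) and Claim 3.2, the sums in (5) for $a$ and $b$ add up to at least the cost of $Q[K]$. This is at least $w_K$, by the choice of the core. Finally, shorten the walk to a simple path. $\square$

Attach a free terminal leaf to $i_a$ for each index $a$, and keep the component of $\Gamma$ containing these leaves. Claim 3.3 gives a template whose capacities are bounded by the sums of the shares.

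Territories are disjoint, so index $a$ pays no more for core edges than $i_a$ originally paid for small nodes. It pays at most $10\rho n$ for spare edges. Its payments for large nodes are unchanged, and these nodes lie in $X$. Theorem 1.1, applied in $\Gamma$, therefore gives a node $r$ with
$$\frac1m\sum_a d(i_a,r)\le\bar p^++10\rho n.$$
If $r$ is an added leaf, replace it by its neighbor. The lemma follows from (4), together with $M\le m^2/2$, $\Lambda\le m^2\bar p$ and $\rho\le9^{N-1}\delta$. $\square$

### 3.2. An Arbitrary Number of Terminals

A hub that is good for a random sample need not be good for all the terminals. However, the hub in Lemma 3.1 lies on a path determined by only two sampled terminals. This leaves few enough candidates for a union bound.

PROOF OF THEOREM 1.3. Write $C=C(\mathcal P)$. By Theorem 1.1 we may assume $C>0$. Let $0<\eta\le1/10$. Choose an integer $m=O(\eta^{-2}\log(1/\eta))$ with
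$$m\ge3/\eta\qquad\text{and}\qquad m^4e^{-\eta^2m/2}\le\eta.$$
Put $N=\lceil m^4/\eta\rceil$, $\alpha=\eta/(m^29^N)$ and $\delta=\alpha C/k$.

On every path $P_{ij}$, mark at most $m^2+1$ nodes so that each node of the path is within $(p_i+p_j)/m^2$ of a mark. To do so, divide the length of the path into $m^2$ equal intervals and mark the first node in each.

Draw $i_1,\dots,i_m$ independently and uniformly from $W$, and write $h(v)=\frac1m\sum_a d(i_a,v)$. The *candidates* are the marks of the paths $P_{i_ai_b}$. There are at most $m^4$ of them. Since $p_{i_a}+p_{i_b}\le m\bar p$, the node given by Lemma 3.1 is within $\bar p/m$ of a candidate. Thus some candidate $v$ satisfies
$$h(v)\le Z:=\bar p^++31\eta\,\bar p+2\eta\,C/k,$$
and
$$k\,\mathbb E Z=(1+33\eta)\,C+\tfrac12C_X(\mathcal P). \tag{6}$$

Let $r^*$ be an optimal hub for all of $W$. Call the sample *misleading* if some candidate $v$ has
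$$h(r^*)-h(v)>2\eta\,d(v,r^*). \tag{7}$$

We claim that, conditional on the value of any one draw $i_s$, the sample is misleading with probability at most $\eta$. Fix $a<b$, condition also on $i_a$ and $i_b$, and let $v$ be a mark of their path. Put $\Delta=d(v,r^*)$. Each difference $d(i_j,r^*)-d(i_j,v)$ lies in $[-\Delta,\Delta]$, so (7) is impossible if $\Delta=0$.

Otherwise, the conditioned draws contribute at most $3\Delta\le\eta m\Delta$ to the sum of these differences. The remaining differences are independent, and have nonpositive mean by the optimality of $r^*$. By Hoeffding's inequality, their sum exceeds $\eta m\Delta$ with probability at most $e^{-\eta^2m/2}$. A union bound proves the claim.

Applying the claim to each term of $h(r^*)$ gives
$$\mathbb E\big[h(r^*)\,\mathbf 1_{\text{not misleading}}\big]\ge(1-\eta)\,\mathrm{TREE}/k.$$
The triangle inequality gives $d(v,r^*)\le h(v)+h(r^*)$. So on a sample that is not misleading, $h(r^*)\le\frac{1+2\eta}{1-2\eta}Z$. With (6), we obtain
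$$\mathrm{TREE}\le\frac{1+2\eta}{(1-\eta)(1-2\eta)}\Big((1+33\eta)C+\tfrac12C_X(\mathcal P)\Big)\le\big(1+O(\eta)\big)C+\tfrac12C_X(\mathcal P).$$
Take $\eta$ to be a sufficiently small constant multiple of $\varepsilon$. Then $N=O(\varepsilon^{-10})$, which gives the stated bound on $\alpha$. $\square$

### 3.3. Destination-Based Templates

Call a template *destination-based* if, for every terminal $t$, the union of the paths $P_{tj}$ is a tree. This includes shortest-path routing under any symmetric positive link weights, with consistent tie-breaking. The reduction of Section 2.1 preserves the property. We again allow edge costs, and write $c_{\max}$ for the largest node cost.

**PROPOSITION 3.4.** *Every destination-based template satisfies $\mathrm{TREE}\le C(\mathcal P)+\frac k2\,c_{\max}$.*

PROOF. Root the tree of $t$ at $t$, and let $s(v)$ count the terminals in the subtree of $v$. For $v\ne t$, both $v$ and its parent edge have $l_t$-value $s(v)$. The nodes with $s(v)>k/2$ form a path $t=v_0,\dots,v_q$. Route every terminal to the hub $v_q$ within this tree.

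Every edge, and every node off this path, carries $\min\{l_t,k-l_t\}$ routes. For $a<q$, node $v_a$ carries $k-s(v_{a+1})$ routes, which exceeds $k-s(v_a)$ by $s(v_a)-s(v_{a+1})$. The hub is charged $k/2$, which exceeds $k-s(v_q)$ by $s(v_q)-k/2$. These excesses are nonnegative and sum to $k/2$. Since $t$ is free,
$$\mathrm{TREE}\le\sum_{x\in V\cup E}c(x)\min\{l_t(x),k-l_t(x)\}+\frac k2\,c_{\max}.$$
Average over $t$ and apply Lemma 2.1 with $\gamma=1$. $\square$

Example (1) shows that the coefficient $1/2$ cannot be replaced by a smaller constant.

## 4. HARDNESS OF APPROXIMATION

We use the following consequence of the PCP theorem with perfect completeness [Feige et al. 1996; Arora et al. 1998]. Fix $\varepsilon\in(0,1)$. Given a graph $H$ whose nodes are partitioned into independent sets $V_1,\dots,V_k$, it is NP-hard to distinguish clique number $\omega(H)=k$ from $\omega(H)\le\varepsilon k$. We may assume that $k\ge3/\varepsilon$ and that every two parts are joined by an edge, since other inputs can be decided in polynomial time.

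Give every node of $H$ cost 1. For each $i$, add a terminal $i$ of cost 0 and marginal 1, adjacent to all of $V_i$. All edges are free.

**LEMMA 4.1.** *If $\omega(H)=k$, some single-path template costs $k$. In general, every single-path template costs at least $\big(3k-\max\{3,\omega(H)\}\big)/2$.*

PROOF. Given a clique $v_1,\dots,v_k$ with $v_i\in V_i$, use the paths $i,v_i,v_j,j$. Each $v_i$ needs capacity 1.

Now take any template, with half-integral optimal shares as in Section 2.1. Its cost is $\sum_ip_i$, where $p_i=\sum_{v\in V(H)}y_i(v)$. Call terminal $i$ *cheap* if $p_i<3/2$. By half-integrality, this means $p_i\le1$.

Let $i$ and $j$ be cheap. The path $P_{ij}$ contains a node $v\in V_i$ and a node $w\in V_j$. By (2), each node of $H$ on the path uses up at least 1 of $p_i+p_j\le2$. Hence $v$ and $w$ are the only such nodes, $p_i=p_j=1$, and both $y_i$ and $y_j$ vanish on the rest of $V(H)$. No two terminals are adjacent, and no terminal is adjacent to both $v$ and $w$. So $vw$ is an edge of $H$.

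Suppose there is a third cheap terminal $t$. The same argument shows that $y_i$ vanishes on $V(H)\setminus(V_i\cup V_t)$. Thus $y_i(w)=0$ and $y_i(v)=1$. In particular, $v$ is determined by $i$ alone. The nodes determined in this way by the cheap terminals form a clique. So there are at most $\omega(H)$ cheap terminals, each paying 1, and the total payment is at least $(3k-\omega(H))/2$.

If exactly two terminals are cheap, each pays 1. If at most one is cheap, all the others pay at least $3/2$. In both cases the total is at least $(3k-3)/2$. $\square$

PROOF OF THEOREM 1.2. Lemma 4.1 gives the case $\lambda=0$. For general $\lambda$, move each terminal to a new free leaf, attached by an edge of cost $\lambda$. Each new edge needs capacity exactly 1 in every template, so every cost increases by $\lambda k$. $\square$

## 5. MULTIPATH ROUTING

A multipath template specifies a unit flow for each pair of terminals. The capacity of an element is again its largest load over all hose matrices. Theorem 1.3 fails for such templates even with free nodes, by the $9/8$ example of Goyal et al. [2013]. We show that the bound $3/2$ fails as well.

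Let $k$ be a multiple of 12. Take $k$ free terminals with unit marginals, and give each terminal $i$ a color $a(i)\in\{1,\dots,12\}$, using all colors equally often. Terminal $i$ is adjacent to twelve nodes $v_{i,1},\dots,v_{i,12}$ of cost 1. All of these nodes are adjacent to a central node $z$ of cost $7/6$. For each pair $i\ne j$, add a perfect matching between
$$\{v_{i,a}:a\ne a(j)\}\qquad\text{and}\qquad\{v_{j,a}:a\ne a(i)\}.$$
All edges are free.

The pair $i,j$ sends $1/12$ of its flow across each of its eleven matching edges. It sends the remaining $1/12$ through $v_{i,a(j)}$, $z$ and $v_{j,a(i)}$. Each $v_{i,a}$ needs capacity $1/12$, and $z$ needs $k/24$. The total cost is $151k/144$.

We now check the possible hubs.

- The hub $z$ costs $19k/12$.
- A terminal as hub costs $2(k-1)$.
- The hub $v_{i,a}$ is at distance at least $3/2$ from every terminal $j\ne i$, and at least $5/2$ if also $a(j)=a$. It therefore costs at least $19k/12-O(1)$.

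The ratio of $\mathrm{TREE}$ to the cost of this multipath template tends to $228/151>3/2$.

## 6. CONCLUSION

For single-path routing with node and edge costs, the VPN tree is a $3/2$-approximation, and this constant is optimal unless P = NP. The tree is asymptotically optimal when every node is cheap compared with the cost per unit of marginal.

We have not determined the rate in the last statement. We expect that Proposition 3.4 holds without its hypothesis, so that the tree never loses more than the price of equipping the most expensive node as a hub.

*Additive VPN Conjecture.* Every instance of the single-path problem with node and edge costs satisfies $\mathrm{TREE}\le\mathrm{OPT}+\frac k2\,c_{\max}$.

By Theorem 1.2, no polynomial-time algorithm can guarantee a constant smaller than $1/2$ in such a bound unless P = NP.
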